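\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\QS}{QS}
\newcommand{\Ccoh}{\mathcal C_{\mathrm{coh}}}
\newcommand{\sfB}{\mathsf B}
\newcommand{\e}{\epsilon}
\newcommand{\h}{\widehat}
\newcommand{\tri}[1]{\langle #1\rangle}

\title{Coherence Projections for Reducing Ranking to Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
A classifier trained to compare pairs of items need not be transitive, and accuracy can be lost when its answers are turned into a ranking. Ailon and Mohri showed in 2007 that randomized QuickSort loses a factor of at most $2$ against every target ranking, and they raised the possibility of a factor of $3/2$.

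We prove that the factor $31/21<3/2$ is achievable for the Kendall loss. Our reduction doubles the classifier's votes, takes one Bregman projection onto the convex hull of all rankings, and rounds the result. A new inequality for QuickSort shows that the gain from the projection pays for the rounding. We also give a polynomial-time reduction that comes within any fixed $\e$ of the best factor possible for the given classifier.

The factor $31/21$ can be achieved simultaneously for the Kendall, top-$k$, multipartite and position-discounted losses. For the entire axiomatic family of losses of Ailon and Mohri, we obtain $5/3$ in polynomial time. No reduction has a factor below $4/3$, and the triangle inequality alone cannot give a factor below $3/2$.
\end{abstract}

\section{Introduction}

A common way to learn to rank is to train a binary classifier that predicts which of two items should come first. At test time, the classifier is applied to the pairs of a new set of items, and a second stage converts its answers into a ranking. The second stage is needed because the answers may contain cycles, and it has no labels with which to decide which answers are wrong.

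The quality of such a reduction is measured by its \emph{factor}: the worst-case ratio between the loss of the output ranking and the loss of the classifier, both measured against the unknown target. Deterministic reductions cannot have a factor below $2$. \citet{AM08} proved that randomized QuickSort has factor $1$ when the target has only two grades, and factor $2$ for general targets. In discussing the second result, they expressed ``hope for a 1.5 bound'' (Section~3.4 of the arXiv version). To our knowledge, $2$ has remained the best published factor. Better algorithms for fitting a ranking to the classifier do not resolve the question, since even the ranking closest to the classifier has factor $2$.

Our approach comes from \citet{MSW25}. They show that a model can be improved without labels by taking its Bregman projection onto a convex set of \emph{coherent} models, because the Pythagorean inequality holds for all coherent targets at once. We take coherence to mean transitivity. Two obstacles then arise: the ranking loss is linear in the prediction, so it is not a Bregman divergence, and the output must be an actual ranking. We handle both by designing the generator of the divergence together with a rounding procedure, so that the gain from the projection cancels the cost of the rounding.

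\textbf{Foundations (Sections~\ref{sec:prelim} and~\ref{sec:coherence}).}
We set up the problem and prove an inequality for QuickSort. The standard analysis charges each cyclic triangle to its own edges. We show that the transitive triangles can absorb part of the charge.

\textbf{Coherence Projection for the Kendall Loss (Section~\ref{sec:kendall}).}
This section answers the question of Ailon and Mohri for the Kendall loss.
\begin{itemize}
\item One projection followed by rounding has factor $31/21<1.477$ (Theorem~\ref{th:main}).
\item A polynomial-time reduction comes within $\e$ of the best factor for each given classifier (Theorem~\ref{th:poly}). In particular, the factor $1.48$ is achievable in polynomial time.
\item With unrestricted computation, a nearly linear number of classifier calls suffices for the factor $31/21+\e$ (Theorem~\ref{th:queries}).
\end{itemize}

\textbf{Uniform Guarantees and Impossibility Results (Section~\ref{sec:uniform}).}
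We then ask for one reduction that serves many weighted losses.
\begin{itemize}
\item The factor $31/21$ is achievable simultaneously for all \emph{graded} losses, which include the top-$k$ and multipartite losses (Theorem~\ref{th:graded}). We do not claim polynomial time for this reduction.
\item The factor $5/3$ is achievable in polynomial time for all losses satisfying the axioms of Ailon and Mohri (Theorem~\ref{th:admissible}). For those losses that are not graded, we thus improve on $2$ but do not reach $3/2$.
\item Every reduction has factor at least $4/3$, and arguments that use only the triangle inequality cannot go below $3/2$ (Theorem~\ref{th:lower}).
\end{itemize}

\subsection{Related Work}

\textbf{Reductions from Ranking to Classification.}
The two-stage approach goes back to \citet{CSS99}. \citet{BBB08} showed that sorting by number of wins loses a factor of $2$ in regret for bipartite targets. The loss bounds of \citet{AM08} are the closest earlier results. Their reduction makes only $O(n\log n)$ classifier calls on $n$ items in expectation, and it remains much faster than ours.

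\textbf{Rank Aggregation.}
In rank aggregation, the distribution of the target is given to the algorithm. \citet{ACN08} introduced the triangle-by-triangle analysis of pivoting, as well as the idea of combining pivoting with a random input ranking. They obtained approximation ratios of $11/7$ combinatorially and $4/3$ by linear programming. \citet{Ailon10} treated inputs with ties, introduced the RepeatChoice algorithm, and obtained $3/2$ by linear programming. \citet{KMS07} gave an approximation scheme for inputs without ties.

These ratios are relative to the best \emph{ranking}. A reduction must compete with the best \emph{tournament}, whose cost can be smaller. The best bound we know against this benchmark is the $8/5$ in the combinatorial analysis of \citet{vZW09}. Combined with our minimax step, it would give a reduction with factor $8/5$, which is still above $3/2$. Theorem~\ref{th:aggregation} lowers this bound to $31/21$.

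The proof of our QuickSort inequality extends the sum-of-squares count of cyclic triples of \citet{KBS40} to arbitrary edge subsets. Positivity constraints on triangle statistics have also been used to analyze pivoting in correlation clustering \citep{CCL24}.

\textbf{Projections and Coherence.}
The projection principle and the question of improving a whole family of losses at once are taken from \citet{MSW25}, who study invariance constraints and do not consider ranking. Our polynomial-time algorithms also use known ideas for solving games with approximation oracles \citep{CV02,KKL09}.

\section{Preliminaries}
\label{sec:prelim}

We first define the losses, and then state the known results that we use.

\subsection{Notation}

Let $V$ be a set of $n\ge3$ items and let $N=\binom n2$. A \emph{preference} is an array $x(u,v)=-x(v,u)\in[-1,1]$, where $x(u,v)=1$ means that $u$ comes before $v$. After fixing an orientation of each pair $e$, we view $x$ as a vector $(x_e)\in[-1,1]^N$. A \emph{tournament} is a preference with entries $\pm1$, and it has the edge $u\to v$ when its $(u,v)$ entry is $1$. A \emph{ranking} is a transitive tournament. The \emph{Kendall loss} is
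\[
L(x,y)=\sum_e\frac{1-x_ey_e}{2}=\frac{N-\tri{x,y}}2 .
\]
It is affine in each argument, and for two tournaments it counts the pairs on which they disagree.

A \emph{cost array} $w$ assigns a price $w(u,v)\ge0$ to placing $u$ before $v$. The cost of a preference is $w(x)=\sum_{u\ne v}\frac{1+x(u,v)}2\,w(u,v)$. We call $w$ \emph{triangular} if $w(u,v)\le w(u,z)+w(z,v)$ for all distinct $u,v,z$.

\subsection{Weighted losses}

Let $\omega(i,j)=\omega(j,i)\ge0$ be a weight on pairs of positions, and let $\sigma^*$ be a ranking. If $\sigma^*$ places $u$ and $v$ in positions $i$ and $j$, set $w(u,v)=\omega(i,j)$ when $i>j$ and $w(u,v)=0$ otherwise. The weighted loss is $L_\omega(x,\sigma^*)=w(x)$.

\begin{definition}[Admissible and graded weights]
A weight $\omega$ is \emph{admissible} if it satisfies the triangle inequality and $\omega(i,j)\le\omega(i,k)$ whenever $j$ lies between $i$ and $k$. It is \emph{graded} if it is a nonnegative combination of weights of the form $\mathbf 1\{i\text{ and }j\text{ lie in different parts of }P\}$, where $P$ is a partition of $\{1,\dots,n\}$ into intervals.
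\end{definition}

Admissibility is the condition used by \citet{AM08}. Graded weights are admissible. They include the Kendall weight $\omega\equiv1$, the top-$k$ weight $\mathbf 1\{\min(i,j)\le k\}$, and the bipartite and multipartite weights. They also include $|f(i)-f(j)|$ and $f(\min(i,j))$ for every nonincreasing $f\ge0$.

For admissible $\omega$, the array $w$ above is triangular. Indeed, suppose that $\sigma^*$ places $v$ before $u$, since otherwise $w(u,v)=0$. If $z$ lies between them, apply the triangle inequality for $\omega$. If $z$ precedes both, then $w(u,z)\ge w(u,v)$. If $z$ follows both, then $w(z,v)\ge w(u,v)$.

\subsection{Bregman projections}

Let $F\colon\mathbb R^N\to\mathbb R$ be convex. Given a subgradient $g_y$ of $F$ at $y$, the Bregman divergence is $\sfB_F(x\parallel y)=F(x)-F(y)-\tri{g_y,x-y}$. Suppose that $F$ is differentiable at $x_0$ and that $\h x$ minimizes $\sfB_F(\cdot\parallel x_0)$ over a polytope $\mathcal C$. By the optimality condition for convex minimization \citep[Theorem~27.4]{Rock70}, there is a subgradient $g\in\partial F(\h x)$ such that
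\begin{equation}
\label{eq:pyth}
\tri{g-\nabla F(x_0),\,x-\h x}\ge0\qquad\text{for all }x\in\mathcal C .
\end{equation}
With this choice of subgradient, \eqref{eq:pyth} is the Pythagorean inequality $\sfB_F(x\parallel x_0)\ge\sfB_F(x\parallel\h x)+\sfB_F(\h x\parallel x_0)$.

\subsection{Algorithmic tools}

The next two results are needed only in Sections~\ref{sec:poly} and~\ref{sec:queries}, respectively.

\begin{theorem}[\citealp{KMS07}]
\label{th:kms}
Fix $\beta,\e>0$. There is a deterministic polynomial-time algorithm that, given a cost array with $\beta\le w(u,v)+w(v,u)\le1$ for all pairs, returns a ranking whose cost is at most $1+\e$ times the minimum cost of a ranking.
\end{theorem}

\begin{theorem}[\citealp{ABE14}]
\label{th:abe}
Given $\e>0$, a ranking $\sigma_0$, and query access to a tournament $T$, a randomized procedure with $n\cdot\mathrm{poly}(\log n,1/\e)$ queries returns a function $f$ such that, with probability at least $3/4$,
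\[
\bigl|f(\sigma)-L(T,\sigma)+L(T,\sigma_0)\bigr|\le\e\,L(\sigma,\sigma_0)\qquad\text{for all rankings }\sigma .
\]
\end{theorem}

\section{Transitivity as Coherence}
\label{sec:coherence}

In this section we formulate the problem (Section~\ref{sec:problem}) and prove the rounding inequality on which our upper bounds rest (Section~\ref{sec:rounding}).

\subsection{Problem formulation}
\label{sec:problem}

We call a preference \emph{coherent} if it is the mean of a random ranking. The coherent preferences form the polytope
\[
\Ccoh=\mathrm{conv}\{\sigma\colon\sigma\text{ is a ranking of }V\}.
\]
A \emph{reduction} maps a tournament $T$, the answers of the classifier, to a random ranking $\h\sigma$. It has \emph{factor} $c$ for the weight $\omega$ if, for all $V$ and $T$,
\[
\E[L_\omega(\h\sigma,\sigma^*)]\le c\,L_\omega(T,\sigma^*)\qquad\text{for every ranking }\sigma^* .
\]
Averaging this inequality shows that, under any distribution of item sets and targets, the risk of the ranker is at most $c$ times the risk of the classifier. A real-valued classifier $h\in[-1,1]^N$ is handled by first drawing a tournament with mean $h$, which preserves its expected loss.

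\subsection{A rounding inequality for QuickSort}
\label{sec:rounding}

Given a tournament $S$, QuickSort picks a uniformly random pivot $z$. It places the items $u$ with $u\to z$ before $z$ and all other items after $z$, and recurses on both sides. We write $\QS(S)$ for its output.

Each triangle of $S$ is either cyclic or transitive. In a transitive triangle with edges $u\to z$, $z\to v$ and $u\to v$, we call $u\to v$ the \emph{outer} edge. We write $o(\Delta)$ for the outer edge of $\Delta$.

\begin{lemma}[Weighted count of cyclic triangles]
\label{lem:count}
For every tournament and all edge weights $\chi_e\ge0$,
\[
\sum_{\Delta\text{ cyclic}}\ \sum_{\{e,e'\}\subset\Delta}\min(\chi_e,\chi_{e'})\le\sum_e\chi_e+\sum_{\Delta\text{ transitive}}\chi_{o(\Delta)},
\]
where the inner sum is over the three pairs of distinct edges of $\Delta$.
\end{lemma}

\begin{proof}
We have $\chi_e=\int_0^\infty\mathbf 1\{\chi_e>t\}\,dt$ and $\min(\chi_e,\chi_{e'})=\int_0^\infty\mathbf 1\{\chi_e>t\}\mathbf 1\{\chi_{e'}>t\}\,dt$. It therefore suffices to treat weights in $\{0,1\}$, for which the minimum equals the product.

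Let $D(z)$ be the total weight leaving $z$ minus the total weight entering $z$. For distinct edges $e,e'$ with a common endpoint, let $\eta(e,e')=-1$ if they form a directed path and $\eta(e,e')=1$ otherwise. Each such pair of edges lies in exactly one triangle. Expanding the squares gives
\[
0\le\frac12\sum_zD(z)^2=\sum_e\chi_e+\sum_\Delta\ \sum_{\{e,e'\}\subset\Delta}\eta(e,e')\,\chi_e\chi_{e'} .
\]
In a cyclic triangle, all three signs are $-1$. A transitive triangle with outer edge $o$ and other edges $e,e'$ contributes $\chi_o(\chi_e+\chi_{e'})-\chi_e\chi_{e'}$, which is at most $\chi_o$ for weights in $\{0,1\}$. Rearranging gives the claim.
\end{proof}

For $\chi_1,\chi_2,\chi_3\ge0$, define
\[
W(\chi_1,\chi_2,\chi_3)=\sum_i\chi_i+\sum_{i<j}\min(\chi_i,\chi_j).
\]
This function is symmetric, positively homogeneous, and nondecreasing in each argument. It equals $3\chi_1+2\chi_2+\chi_3$ when $\chi_1\le\chi_2\le\chi_3$.

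\begin{theorem}[Rounding inequality]
\label{th:rounding}
Let $S$ be a tournament and $w$ a cost array. For each edge $e=(u\to v)$ of $S$, let $a_e=w(u,v)$ and $b_e=w(v,u)$. Suppose that budgets $\chi_e\ge0$ satisfy
\begin{equation}
\label{eq:budget}
\sum_{e\in\Delta}(b_e-a_e)\le W\bigl((\chi_e)_{e\in\Delta}\bigr)\qquad\text{for every cyclic triangle $\Delta$ of $S$.}
\end{equation}
Then $\E[w(\QS(S))]\le w(S)+\sum_e\chi_e$. Given $S$, $w$ and $\chi$, a ranking whose cost satisfies the same bound can be found deterministically in polynomial time.
\end{theorem}

\begin{proof}
We use induction on the number of items, the case of at most one item being trivial. Say that the pivot $z$ \emph{decides} an edge if $z$ is one of its endpoints, or if $z$ sends its endpoints to different sides. The second case occurs exactly when the edge forms a cyclic triangle with $z$, or is the outer edge of the transitive triangle that it forms with $z$. A decided edge is reversed in the output in the cyclic case and is kept in all other cases.

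Let $R(z)$ be the sum of $b_e-a_e$ over the edges reversed by $z$, and let $X(z)$ be the sum of $\chi_e$ over the edges decided by $z$. By \eqref{eq:budget} and Lemma~\ref{lem:count},
\[
\sum_zR(z)=\sum_{\Delta\text{ cyclic}}\sum_{e\in\Delta}(b_e-a_e)
\le\sum_{\Delta\text{ cyclic}}\sum_{e\in\Delta}\chi_e+\sum_{\Delta\text{ transitive}}\chi_{o(\Delta)}+2\sum_e\chi_e=\sum_zX(z).
\]
The undecided edges are those inside the two recursive calls, and \eqref{eq:budget} holds within each call. By induction, the expected cost given the first pivot $z$ is at most
\[
w(S)+R(z)+\sum_e\chi_e-X(z).
\]
Averaging over $z$ proves the first statement. For the second, choose in each call a pivot with $R(z)\le X(z)$.
\end{proof}

The standard analysis corresponds to dropping the minima from $W$. With equal budgets, the minima halve the budget required. We will mostly use budgets that are quadratic in the uncertainty of an edge.

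\begin{lemma}[Quadratic budgets]
\label{lem:quadratic}
If $m_1,m_2,m_3\in[0,\frac12]$ and $m_1+m_2+m_3\ge1$, then $W(m_1^2,m_2^2,m_3^2)\ge\frac{11}{20}$.
\end{lemma}

\begin{proof}
Assume $m_1\le m_2\le m_3$. By the Cauchy--Schwarz inequality, $(m_1+m_2)^2\le(\frac13+\frac12)(3m_1^2+2m_2^2)$. Hence
\[
3m_1^2+2m_2^2+m_3^2\ge\tfrac65(1-m_3)^2+m_3^2 .
\]
The right-hand side decreases in $m_3$ on $[0,\frac6{11}]$ and equals $\frac{11}{20}$ at $m_3=\frac12$.
\end{proof}

For the rest of the paper, we fix
\begin{equation}
\label{eq:constants}
\kappa=\frac{20}{11},\qquad\alpha=\frac{10}{21},\qquad c_0=1+\alpha=\frac{31}{21},\qquad\text{so that}\quad(1-\alpha)\kappa=2\alpha .
\end{equation}

\section{Coherence Projection for the Kendall Loss}
\label{sec:kendall}

We first define the projection and prove its guarantee (Section~\ref{sec:main}). We then turn to running time (Section~\ref{sec:poly}) and to the number of classifier calls (Section~\ref{sec:queries}).

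\subsection{Loss guarantee}
\label{sec:main}

We use the generator
\[
F(x)=\sum_e\Bigl(\frac\alpha2x_e^2+(1-\alpha)|x_e|\Bigr).
\]
For a tournament $T$, it is differentiable at $2T$, with $\nabla F(2T)=2\alpha T+(1-\alpha)T=c_0T$. The \emph{projection reduction} has three steps.
\begin{enumerate}
\item Compute $\h x=\argmin_{x\in\Ccoh}\sfB_F(x\parallel2T)$ and a subgradient $g$ satisfying \eqref{eq:pyth}. Write $g=\alpha\h x+(1-\alpha)s$, where $s\in[-1,1]^N$ and $s_e=\mathrm{sign}(\h x_e)$ whenever $\h x_e\ne0$.
\item With probability $\alpha$, output a random ranking with mean $\h x$.
\item Otherwise, draw a tournament $S$ with mean $s$ and output $\QS(S)$.
\end{enumerate}

\begin{theorem}[The projection reduction has factor $31/21$]
\label{th:main}
For every tournament $T$ and every ranking $\sigma^*$, the output $\h\sigma$ of the projection reduction satisfies
\[
\E[L(\h\sigma,\sigma^*)]\le\frac{31}{21}\,L(T,\sigma^*).
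\]
\end{theorem}

\begin{proof}
Let $m_e=(1-|\h x_e|)/2\in[0,\frac12]$.

\textbf{1. Gain from the projection.}
Since $\sigma^*\in\Ccoh$, inequality \eqref{eq:pyth} gives $\tri{g-c_0T,\sigma^*}\ge\tri{g-c_0T,\h x}$. In terms of $L$, this reads
\[
L(g,\sigma^*)-c_0L(T,\sigma^*)\le L(g,\h x)-c_0L(T,\h x).
\]
We have $L(\h x,\h x)=\sum_e2m_e(1-m_e)$, $L(s,\h x)=\sum_em_e$, and $L(T,\h x)\ge\sum_em_e$. The right-hand side is therefore at most $\sum_e[2\alpha m_e(1-m_e)+(1-\alpha)m_e-(1+\alpha)m_e]$. The linear terms cancel, which leaves
\begin{equation}
\label{eq:gain}
L(g,\sigma^*)\le c_0L(T,\sigma^*)-2\alpha\sum_em_e^2 .
\end{equation}

\textbf{2. Cost of the rounding.}
Fix an outcome of $S$. It satisfies $S_e\h x_e=|\h x_e|$, and so $m_e=(1-S_e\h x_e)/2$ for all $e$. Let $\Delta$ be a cyclic triangle of $S$. Every ranking $\sigma$ reverses at least one edge of $\Delta$, that is, $\sum_{e\in\Delta}(1-S_e\sigma_e)/2\ge1$. Since $\h x$ is an average of rankings, $\sum_{e\in\Delta}m_e\ge1$.

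Apply Theorem~\ref{th:rounding} to the cost array of $L(\cdot,\sigma^*)$ with budgets $\chi_e=\kappa m_e^2$. Here $b_e-a_e$ is $1$ if $\sigma^*$ agrees with $e$ and $-1$ otherwise. The left-hand side of \eqref{eq:budget} is at most $1$, because $\sigma^*$ reverses an edge of $\Delta$. The right-hand side is at least $1$ by Lemma~\ref{lem:quadratic}. Taking the expectation over $S$ as well gives
\begin{equation}
\label{eq:cost}
\E[L(\QS(S),\sigma^*)]\le L(s,\sigma^*)+\kappa\sum_em_e^2 .
\end{equation}

\textbf{3. Combining the bounds.}
By \eqref{eq:cost}, \eqref{eq:constants} and \eqref{eq:gain},
\begin{align*}
\E[L(\h\sigma,\sigma^*)]
&\le\alpha L(\h x,\sigma^*)+(1-\alpha)L(s,\sigma^*)+(1-\alpha)\kappa\sum_em_e^2\\
&=L(g,\sigma^*)+2\alpha\sum_em_e^2\le c_0L(T,\sigma^*).\qedhere
\end{align*}
\end{proof}

The two terms of $F$ correspond to the two ways of rounding. The derivative of the quadratic term describes sampling from $\h x$, and the derivative of the absolute value describes taking its majority tournament.

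\subsection{Optimal guarantees in polynomial time}
\label{sec:poly}

Linear optimization over $\Ccoh$ is NP-hard, so we do not compute the projection directly. Instead, we search for a nearly optimal output distribution and use Theorem~\ref{th:main} to bound its factor. If $T$ is transitive, we output $T$. Otherwise $L(T,\sigma)\ge1$ for every ranking $\sigma$, and the best factor that any reduction can achieve on $T$ is
\[
c(T)=\min_{x\in\Ccoh}\ \max_{\sigma}\ \frac{L(x,\sigma)}{L(T,\sigma)} .
\]
Theorem~\ref{th:main} gives $c(T)\le c_0$. Also $c(T)\ge1$, since $L(x,\sigma)+L(x,-\sigma)=N$ for every preference $x$.

\begin{theorem}[Instance-optimal reduction]
\label{th:poly}
For every fixed rational $\e\in(0,1]$, there is a deterministic polynomial-time algorithm that maps each non-transitive tournament $T$ to a list of rankings. A uniformly random element $\h\sigma$ of the list satisfies
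\[
\E[L(\h\sigma,\sigma^*)]\le\bigl(c(T)+17\e\bigr)L(T,\sigma^*)\qquad\text{for every ranking }\sigma^* .
\]
\end{theorem}

\begin{proof}
Let $x^\circ\in\Ccoh$ attain $c(T)$. For a guess $c\in[1+\e,3]$, we maintain a point $y\in[-1,1]^N$, initially $0$, and subject it to two tests.

\textbf{1. Testing the factor of $y$.}
Let $p_e=(1-T_ey_e)/2$ and $\gamma_e=c-1+2p_e\in[\e,4]$. Let $\gamma(\sigma)$ be the sum of $\gamma_e$ over the edges of $T$ that $\sigma$ reverses. Then
\[
L(y,\sigma)-cL(T,\sigma)=\sum_ep_e-\gamma(\sigma).
\]
Theorem~\ref{th:kms}, with $\beta=\e/4$ after rescaling, returns a $(1+\e)$-approximate minimizer $\sigma$ of $\gamma$. The test fails if $\gamma(\sigma)\le\sum_ep_e-\e$, in which case we set $q=\sigma$. If the test passes, every ranking $\sigma^*$ has $(1+\e)\gamma(\sigma^*)\ge\sum_ep_e-\e$. Thus
\begin{equation}
\label{eq:test1}
L(y,\sigma^*)\le cL(T,\sigma^*)+\e\gamma(\sigma^*)+\e\le(c+5\e)L(T,\sigma^*).
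\end{equation}

\textbf{2. Testing the coherence of $y$.}
Run $K=\lceil3N/\e\rceil^2$ rounds of projected online gradient ascent on $[-1,1]^N$, with iterates $z_k$. In round $k$, Theorem~\ref{th:kms} with $\beta=1$ returns a $(1+\e)$-approximate minimizer $\sigma_k$ of $L(\cdot,z_k)$. The reward function of that round is
\[
f_k(z)=L(\sigma_k,z)-(1+\e)L(y,z).
\]
The test fails if $f_k(z_k)\ge(1+\e)\e$ in some round, in which case we set $q=-z_k$.

Suppose that the test passes. The cube has diameter $2\sqrt N$ and the gradients have norm at most $\frac32\sqrt N$. With step size $4/(3\sqrt K)$, the regret is therefore at most $3N\sqrt K\le\e K$ \citep{Zin03}. Since $f_k(z_k)\le2\e$ in every round, we obtain
\begin{equation}
\label{eq:test2}
\frac1K\sum_{k=1}^KL(\sigma_k,\sigma^*)\le(1+\e)L(y,\sigma^*)+3\e\qquad\text{for every }\sigma^* .
\end{equation}

\textbf{3. Updating $y$.}
If both tests pass, output $\sigma_1,\dots,\sigma_K$. Otherwise, replace $y$ by the Euclidean projection of $y+(2\e/N)q$ onto the cube, and repeat.

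Suppose that $c\ge c(T)$. If the first test fails, then $L(y,\sigma)\ge cL(T,\sigma)+\e\ge L(x^\circ,\sigma)+\e$. If the second fails, then $L(x^\circ,z_k)\ge L(\sigma_k,z_k)/(1+\e)\ge L(y,z_k)+\e$. In both cases $\tri{x^\circ-y,q}\ge2\e$ and $\|q\|^2\le N$, so the update decreases $\|y-x^\circ\|^2$ by at least $4\e^2/N$. This quantity is initially at most $N$. Hence there are at most $N^2/(4\e^2)$ updates.

We try $c=1+\e,1+2\e,\dots$ in turn, abandoning a guess once it exceeds this number of updates. The algorithm stops at some $c\le c(T)+\e\le3$. Inequalities \eqref{eq:test1} and \eqref{eq:test2} hold whether or not $c\ge c(T)$. They bound the factor of the output by
\[
(1+\e)\bigl(c(T)+6\e\bigr)+3\e\le c(T)+17\e .
\]
Each update adds $O(\log n)$ bits to a common denominator of the numbers involved, so the running time is polynomial.
\end{proof}

Thus, whatever the exact value of the optimal factor for the Kendall loss, polynomial-time reductions approach it. The degree of the polynomial depends on $\e$ through Theorem~\ref{th:kms}.

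\subsection{Guarantees with few classifier calls}
\label{sec:queries}

Both reductions above read all of $T$. This is unnecessary if running time is not restricted.

\begin{theorem}[Nearly linear number of calls]
\label{th:queries}
For every $\e\in(0,1]$, there is a reduction with factor $c_0+13\e$ for the Kendall loss that queries $n\cdot\mathrm{poly}(\log n,1/\e)$ entries of $T$ in expectation.
\end{theorem}

\begin{proof}
Let $\sigma_0=\QS(T)$. This takes $O(n\log n)$ queries in expectation, and $\E[L(\sigma_0,\sigma^*)]\le2L(T,\sigma^*)$ by \citet{AM08}. Reduce the failure probability in Theorem~\ref{th:abe} to $\e/(2N)$ by taking the pointwise median of $O(\log(n/\e))$ runs.

Apply this procedure to $T$ to obtain $f_T$. Apply it again, with the same random bits, to the known tournament $\sigma_0$ to obtain $f_0$. Define
\[
U(\sigma)=f_T(\sigma)-f_0(\sigma)+(1+2\e)L(\sigma,\sigma_0).
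\]
With probability at least $1-\e/N$, every ranking $\sigma$ satisfies
\begin{equation}
\label{eq:sketch}
L(T,\sigma)\le U(\sigma)+L(T,\sigma_0)\le L(T,\sigma)+4\e L(\sigma,\sigma_0).
\end{equation}
If $T$ is transitive, then $\sigma_0=T$ and $f_T=f_0$, so \eqref{eq:sketch} always holds.

Output a random ranking whose mean $x\in\Ccoh$ minimizes $\max_\sigma[L(x,\sigma)-c_0U(\sigma)]$. When \eqref{eq:sketch} holds, Theorem~\ref{th:main} and the first inequality show that this minimum is at most $c_0L(T,\sigma_0)$. The second inequality then gives
\[
L(x,\sigma^*)\le c_0L(T,\sigma^*)+4c_0\e L(\sigma^*,\sigma_0).
\]
The failure event adds at most $\e$ to the expected loss, and it can occur only if $L(T,\sigma^*)\ge1$. The factor is thus at most $c_0+8c_0\e+\e\le c_0+13\e$.
\end{proof}

\section{Uniform Guarantees and Impossibility Results}
\label{sec:uniform}

We now consider reductions that do not know the weight $\omega$. By duality, it suffices to compare the best ranking with the best tournament for a known mixture of targets. We do so for graded weights (Section~\ref{sec:graded}) and for all admissible weights (Section~\ref{sec:admissible}). We then prove lower bounds (Section~\ref{sec:lower}).

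Given a cost array $w$, let $S_w$ be a tournament that orients each pair in its cheaper direction. Define $a_e\le b_e$ relative to $S_w$ as in Theorem~\ref{th:rounding}. Then $w(S_w)=\sum_ea_e\le w(T)$ for every tournament $T$.

Suppose that $w$ is triangular, and consider a cyclic triangle of $S_w$ with edges $1,2,3$. Let $A=a_1+a_2+a_3$. The triangle inequality gives $b_i\le A-a_i$. Hence
\begin{equation}
\label{eq:cycle}
a_i+b_i\le A,\qquad a_i\le\frac A2,\qquad\sum_{i=1}^3(b_i-a_i)\le A .
\end{equation}

\subsection{Uniform guarantee for graded losses}
\label{sec:graded}

A \emph{rating} is a map $r\colon V\to\{1,\dots,n\}$, that is, a ranking with ties. Its cost array $w_r(u,v)=\mathbf 1\{r(u)>r(v)\}$ is triangular.

\begin{theorem}[Best ranking versus best tournament]
\label{th:aggregation}
Let $w=\sum_r\lambda_rw_r$ with $\lambda_r\ge0$. Then some ranking $\sigma$ satisfies $w(\sigma)\le\frac{31}{21}\,w(S_w)$.
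\end{theorem}

\begin{proof}
Let $d_e=a_e^2/(a_e+b_e)$, with $0/0=0$. We construct two random rankings.

The first is the RepeatChoice ranking of \citet{Ailon10}. Give each rating with $\lambda_r>0$ an independent exponential clock of rate $\lambda_r$. Sort the items lexicographically by the ratings, taken in the order in which their clocks ring, and break any remaining ties by a fixed ranking. Each pair with $a_e+b_e>0$ is ordered by the first rating that distinguishes its items. It therefore costs $a_e$ with probability $b_e/(a_e+b_e)$, and $b_e$ otherwise. Its expected cost is $2a_eb_e/(a_e+b_e)=2a_e-2d_e$. All other pairs cost nothing.

The second is $\QS(S_w)$. We check \eqref{eq:budget} for the budgets $\chi_e=\kappa d_e$. If $A=0$ on a cyclic triangle, this is immediate from \eqref{eq:cycle}. Otherwise, let $m_i=a_i/A$. By \eqref{eq:cycle}, $d_i\ge Am_i^2$ and $m_i\le\frac12$. Lemma~\ref{lem:quadratic} then gives $W(\chi_1,\chi_2,\chi_3)\ge A\ge\sum_i(b_i-a_i)$. By Theorem~\ref{th:rounding}, the expected cost is at most $\sum_e(a_e+\kappa d_e)$.

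Choose the first ranking with probability $\alpha$ and the second otherwise. By \eqref{eq:constants}, the terms $d_e$ cancel, and the expected cost is at most $c_0\sum_ea_e$.
\end{proof}

When the ratings are given as input, this proof is a randomized combinatorial $31/21$-approximation algorithm for rank aggregation with ties. It improves on the ratio $3/2$ that \citet{Ailon10} obtained by linear programming.

\begin{theorem}[One reduction for all graded losses]
\label{th:graded}
There is a reduction that has factor $31/21$ for every graded weight simultaneously.
\end{theorem}

\begin{proof}
Fix $T$. Consider the finite zero-sum game in which the minimizer picks a ranking $\sigma$, the maximizer picks a rating $r$, and the payoff is $w_r(\sigma)-c_0w_r(T)$. By Theorem~\ref{th:aggregation}, every mixed strategy of the maximizer has a reply with nonpositive payoff. By the minimax theorem, there is a random ranking $\h\sigma$ with $\E[w_r(\h\sigma)]\le c_0w_r(T)$ for every $r$. For graded $\omega$ and any $\sigma^*$, the cost array of $L_\omega(\cdot,\sigma^*)$ is a nonnegative combination of the arrays $w_r$, which proves the claim.
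\end{proof}

\subsection{Uniform guarantee for admissible losses}
\label{sec:admissible}

For a general admissible weight there are no ratings to sample from, but the rounding inequality still applies.

\begin{theorem}[One efficient reduction for all admissible losses]
\label{th:admissible}
There is a polynomial-time reduction whose output satisfies $\E[w(\h\sigma)]\le\frac53\,w(T)$ for every triangular cost array $w$. In particular, it has factor $5/3$ for every admissible weight simultaneously.
\end{theorem}

\begin{proof}
First suppose that a triangular $w$ is given, and take the budgets $\chi_e=\frac23a_e$ on $S_w$. On a cyclic triangle with $a_1\le a_2\le a_3$, \eqref{eq:cycle} gives
\[
W(\chi_1,\chi_2,\chi_3)=\tfrac23(3a_1+2a_2+a_3)\ge\tfrac23(2A-a_3)\ge A\ge\sum_i(b_i-a_i).
\]
By Theorem~\ref{th:rounding}, we can find in polynomial time a ranking with $w(\sigma)\le\frac53w(S_w)\le\frac53w(T)$.

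We now remove the knowledge of $w$, using the technique of \citet{CV02}. Consider the following system of linear inequalities in the variables $w(u,v)$:
\[
w\ge0,\qquad w\text{ is triangular},\qquad w(\sigma)-\tfrac53w(T)\ge1\quad\text{for all rankings }\sigma .
\]
For any rational $w$, we can find a violated inequality in polynomial time: we check the first two groups directly, and if they hold we use the ranking constructed above. The ellipsoid method therefore finds, in polynomial time, an infeasible subsystem that involves only polynomially many rankings $\sigma_1,\dots,\sigma_K$ \citep[Chapter~6]{GLS88}.

The first two groups of inequalities are homogeneous. By Farkas' lemma, there are therefore multipliers $\lambda_k\ge0$ with $\sum_k\lambda_k=1$ such that $\sum_k\lambda_k[w(\sigma_k)-\frac53w(T)]\le0$ for every triangular $w\ge0$. They can be computed by a linear program of polynomial size. The reduction outputs $\sigma_k$ with probability $\lambda_k$.
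\end{proof}

\subsection{Impossibility results}
\label{sec:lower}

The last result limits further improvement. It also shows why the earlier algorithm and the earlier method of analysis cannot give Theorem~\ref{th:main}. The constructions are classical; the third is due to \citet{EM65}.

\begin{theorem}[Lower bounds]
\label{th:lower}
\leavevmode
\begin{enumerate}
\item Every reduction has factor at least $4/3$ for the Kendall loss.
\item QuickSort applied directly to $T$ has no factor below $2$ for the Kendall loss.
\item There are tournaments $T$ and triangular cost arrays $w$, with $w(u,v)+w(v,u)=1$ for all pairs, such that $w(\sigma)\ge(\frac32-o(1))\,w(T)$ for every ranking $\sigma$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, take three internally ordered blocks of $k$ items each, and orient the edges between the blocks cyclically. Let $\sigma^*$ be a uniformly random one of the three rotations of the blocks. Then $L(T,\sigma^*)=k^2$. Each of the $3k^2$ edges between blocks has expected cost $\frac13$ if it is kept and $\frac23$ if it is reversed. There are $k^3$ cyclic triangles, and each of these edges lies in $k$ of them, so every ranking reverses at least $k^2$ of these edges. Every ranking thus has expected loss at least $\frac43k^2$. Hence, for any reduction, one of the three targets gives a ratio of at least $4/3$.

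For the second statement, let $\sigma^*=(1,\dots,n)$, and obtain $T$ by reversing the pair $\{1,n\}$. Then $L(T,\sigma^*)=1$. With probability $2/n$ the first pivot is $1$ or $n$, and the loss is then $n-1$.

For the third statement, draw $T$ uniformly at random. By Hoeffding's inequality, a fixed ranking has $L(T,\sigma)<N/2-\sqrt{Nn\ln n}$ with probability at most $n^{-2n}$. By a union bound, there is a $T$ for which no ranking has this property. Let $w$ equal $\frac13$ along the edges of $T$ and $\frac23$ against them. This array is triangular, $w(T)=N/3$, and $w(\sigma)=(N+L(T,\sigma))/3$.
\end{proof}

By the third statement, a factor below $3/2$ must use more about the target than the triangle inequality. In Theorem~\ref{th:main}, the additional ingredient is that $\h x$ is the mean of an actual random ranking.

\section{Conclusion}

We showed that a pairwise classifier can be turned into a ranker, without labels and in polynomial time, while increasing its Kendall loss by a factor below $3/2$. The bound comes from a Bregman projection onto the coherent preferences, whose Pythagorean gain offsets the cost of rounding by QuickSort. The same constant holds for all graded losses at once, and $5/3$ holds for all admissible losses.

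Three questions remain open. The first is the exact optimal factor for the Kendall loss, which lies in $[4/3,\,31/21]$. The second is whether $3/2$ is achievable for admissible weights that are not graded. The third is whether a factor below $3/2$ is possible in nearly linear time.

\end{document}
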